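\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prb}{Problem}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\step}[1]{\medskip\noindent\emph{\textbf{#1}}}

\begin{document}

\title{Sharp bounds for rest-to-rest optimal control of the rigid body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider turning a fully actuated rigid body from rest to rest, where the target is a rotation by $\Theta\in(0,\pi]$ about a unit axis $a$ and torque is measured in the Euclidean norm. The inertia tensor $J$ is positive definite and its eigenvalues satisfy the triangle inequalities. We show that the least $L^p$ norm of the torque lies between the costs of moving a unit mass along straight segments of lengths $2\sin(\Theta/2)|Ja|$ and $\Theta|Ja|$. Both constants are best possible for every $\Theta$ and $p$. This determines the exact worst-case loss of the eigenaxis maneuver, which is a factor between $5.95$ and $5.99$ in control effort and a factor $1.482\ldots$ in time. Rotations about the minor and intermediate axes are globally optimal, whereas the half-turn of a flat plate in its own plane does not minimize effort. The lower bound and the optimality of these two axes also hold, at every step size, for the discrete problem of Bloch, Hussein, Leok and Sanyal.
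\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the least torque needed to bring a rigid body from rest at one attitude to rest at another. The two attitudes differ by a rotation through an angle $\Theta\in(0,\pi]$ about a unit axis $a$. The simplest way to perform the transfer is to turn about $a$ throughout, which is called the eigenaxis maneuver.

Bloch, Hussein, Leok and Sanyal \cite{BHLS} studied the cost $\Jcal=\frac12\int_0^T|\tau|^2dt$ and a discrete counterpart. In their rest-to-rest example the computed motion is not a pure rotation. They attribute this to the body not being spherical and the axis not being that of least inertia. Their observation raises a quantitative question. How much can be gained by leaving the axis, and about which axes is there nothing to gain?

Eigenaxis maneuvers have mostly been examined for minimum time; see \cite{Etter} and the survey \cite{ST}. For a body with spherical inertia they are in general not optimal when each torque component is bounded separately \cite{BW}, but they are optimal when the Euclidean norm is bounded \cite{BJ}. For an asymmetric body and the Euclidean norm, \cite{BHLS,LLM} derive necessary conditions and solve them numerically. Such computations do not bound the global minimum from below. Another line of work follows a torque-free path at variable speed. This gives curves of minimum acceleration \cite{ZKC} and solutions for costs or constraints adapted to the inertia \cite{AS,Lev}, and free motions have also been used in maneuver planning \cite{MPB}.

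We keep the Euclidean norm and allow any positive definite inertia tensor $J$ whose eigenvalues satisfy the triangle inequalities, as those of a mass distribution always do. Our main result is that the optimal cost satisfies
\begin{equation}\label{eq:main}
\frac{6}{T^3}\Bigl(2\sin\frac\Theta2\,|Ja|\Bigr)^2\le\Jcal^*\le\frac{6}{T^3}\bigl(\Theta\,|Ja|\bigr)^2 .
\end{equation}
The quantities in parentheses are the chord and the arc of angle $\Theta$ on a circle of radius $|Ja|$. The same two lengths bound the optimum for every $L^p$ norm of the torque, and hence also the minimum time. For no angle can either constant be improved. Comparison with spherical bodies gives only the lengths $J_{\min}\Theta$ and $J_{\max}\Theta$, whose ratio is unbounded. We know of no earlier explicit two-sided estimate that is uniform over all bodies.

The right side of \eqref{eq:main} is what the eigenaxis maneuver would cost if the gyroscopic torque were ignored. Thus one can always avoid paying for that torque. The reason is an inequality for the Euler top: a shortest free motion that performs the rotation in unit time has angular momentum at most $\Theta|Ja|$. The left side of \eqref{eq:main} yields the exact worst-case loss of the eigenaxis maneuver.

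Section \ref{sec:cont} formulates the problem and proves the two bounds. Section \ref{sec:eig} applies them to eigenaxis maneuvers and treats the principal axes. Section \ref{sec:disc} carries the lower bounds over to the discrete problem of \cite{BHLS}, and Section \ref{sec:num} compares the bounds with published computations.

\section{Continuous-Time Results}\label{sec:cont}

\subsection{Problem Formulation}

We identify $\mathfrak{so}(3)$ and its dual with $\mathbb R^3$ by $\hat xy=x\times y$ and the dot product. We use a positively oriented principal frame $e_1,e_2,e_3$, in which $J=\operatorname{diag}(J_1,J_2,J_3)$. The moments are not ordered, and $(i,j,l)$ always denotes a cyclic permutation of $(1,2,3)$. Our standing assumption is
\begin{equation}\label{eq:tri}
J_i>0,\qquad \lambda_i:=\tfrac12(J_j+J_l-J_i)\ge0,\qquad i=1,2,3 .
\end{equation}
On skew matrices the inertia operator is then $\xi\mapsto\Lambda\xi+\xi\Lambda$, with $\Lambda=\operatorname{diag}(\lambda_i)$. The setting of \cite{BHLS} is $\Lambda>0$. We also allow flat plates, for which one $\lambda_i$ vanishes.

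\begin{prb}\label{prb:cont}
Let $|a|=1$, $0<\Theta\le\pi$ and $1\le p\le\infty$. Minimize $\|\tau\|_p$, the $L^p$ norm of $|\tau|$ on $[0,1]$, subject to
\begin{enumerate}
\item the \emph{dynamics}
\[
\dot R=R\hat\Omega,\qquad \dot M=M\times\Omega+\tau,\qquad M=J\Omega,
\]
\item and the \emph{boundary conditions}
\[
R(0)=I,\qquad R(1)=R_*:=\exp(\Theta\hat a),\qquad \Omega(0)=\Omega(1)=0 .
\]
\end{enumerate}
\end{prb}

A solution of the constraints with $\tau\in L^1$ is called a \emph{maneuver}, and $V_p$ denotes the infimum. The motion $R(t/T)$ has torque $T^{-2}\tau(t/T)$. Hence the least effort in time $T$, and the least time under a bound $|\tau|\le\bar\tau$, are
\begin{equation}\label{eq:scale}
\Jcal^*=\frac{V_2^2}{2T^3},\qquad T^*=\sqrt{V_\infty/\bar\tau}.
\end{equation}

A \emph{pacing} is a $C^1$ function $s$ on $[0,1]$ with absolutely continuous derivative such that $s(0)=0$, $s(1)=1$ and $\dot s(0)=\dot s(1)=0$. Let $c_p$ be the infimum of $\|\ddot s\|_p$ over pacings. Moving a unit mass from rest to rest over a distance $L$ then costs $c_pL$. Every pacing satisfies $\int_0^1(\frac12-t)\ddot s\,dt=1$, so H\"older's inequality gives $c_p>0$. It also gives $c_2=\sqrt{12}$, attained by $s=3t^2-2t^3$, and $c_\infty=4$, attained when $\ddot s=4\operatorname{sgn}(\frac12-t)$.

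\subsection{Momentum Length and Free Motions}

The \emph{momentum length} of a path in $\SO$ is $L=\int|J\Omega|\,dt$. The spatial momentum satisfies $\frac{d}{dt}(RM)=R\tau$, so $\bigl|\frac d{dt}|M|\bigr|\le|\tau|$ almost everywhere. For any maneuver, $s(t)=L^{-1}\int_0^t|M|$ is therefore a pacing with $L|\ddot s|\le|\tau|$. This is the norm-invariance argument of \cite{AFL}, which was recently applied to the steering of angular velocity in \cite{EH}.

In the other direction, let $Q:\mathbb R\to\SO$ be a \emph{free motion}, that is, a solution with $\tau=0$, and let $\Pi$ be its constant spatial momentum. As in \cite{AS,Lev,ZKC}, we may change its speed. The motion $Q(s(t))$ has spatial momentum $\dot s\,\Pi$. We record these two facts.

\begin{lem}\label{lem:basic}
{\rm(a)} A maneuver of momentum length $L$ has $\|\tau\|_p\ge c_pL$.

{\rm(b)} If $Q$ is a free motion with $Q(0)=I$ and $Q(1)=R_*$, and $s$ is a pacing, then $Q\circ s$ is a maneuver with $|\tau|=|\Pi|\,|\ddot s|$. In particular $V_p\le c_p|\Pi|$.
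\end{lem}

It remains to bound $L$ from below and $|\Pi|$ from above.

\subsection{The Chord Inequality}

Let $A_i$ be the angle opposite the side $J_i$ in the possibly degenerate triangle with sides $J_1,J_2,J_3$. We claim that for every $x\in\mathbb R^3$,
\begin{equation}\label{eq:sos}
|x|^2|Jx|^2-\bigl|J^{-1}(J^2x\times x)\bigr|^2=\Bigl|\sum_iJ_ix_i^2\,e^{\sqrt{-1}A_i}\Bigr|^2 .
\end{equation}
Put $z_i=J_ix_i^2$. Since $|x|^2|Jx|^2=(x\cdot Jx)^2+|Jx\times x|^2$, the left side equals
\[
\Bigl(\sum_iz_i\Bigr)^2-\sum_ib_iz_jz_l,\qquad
b_i=\frac{(J_j-J_l)^2}{J_i^2}\cdot\frac{(J_j+J_l)^2-J_i^2}{J_jJ_l}.
\]
By the law of cosines, the second factor of $b_i$ is $4\cos^2(A_i/2)$. Mollweide's formula
\[
(J_j-J_l)\cos\frac{A_i}2=J_i\sin\frac{A_j-A_l}2
\]
then gives $b_i=2-2\cos(A_j-A_l)$. The left side of \eqref{eq:sos} is thus $\sum_iz_i^2+2\sum_iz_jz_l\cos(A_j-A_l)$, which is the right side.

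Now lift a path from $I$ to $R_*$ to the unit quaternions $(q_0,q)\in\mathbb R\times\mathbb R^3$. From $2\dot q=q_0\Omega+q\times\Omega$ we get
\[
\frac d{dt}|Jq|^2=\bigl(q_0Jq+J^{-1}(J^2q\times q)\bigr)\cdot M .
\]
The two vectors inside the parentheses are orthogonal. By \eqref{eq:sos}, their sum has squared norm at most $(q_0^2+|q|^2)|Jq|^2=|Jq|^2$. Hence $2\frac d{dt}|Jq|\le|M|$ almost everywhere. As $q$ goes from $0$ to $\pm\sin(\Theta/2)a$, integration proves the following.

\begin{thm}\label{thm:chord}
Under \eqref{eq:tri}, every absolutely continuous path from $I$ to $R_*$ has momentum length at least $2\sin(\Theta/2)|Ja|$.
\end{thm}

\subsection{The Arc Inequality}

Free motions are the geodesics of the left-invariant metric $\Omega\cdot J\Omega$. Let $Q:[0,1]\to\SO$ be a minimizing geodesic of this metric from $I$ to $R_*$, which exists by compactness. We call it a \emph{shortest free motion}. Comparing it with $\exp(t\Theta\hat a)$ gives
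\begin{equation}\label{eq:energy}
M\cdot\Omega\le\Theta^2\,a\cdot Ja .
\end{equation}
To turn this into a bound on $|M|$, we estimate the constant of motion
\[
D=\frac{|M|^2}{M\cdot\Omega}\in[J_{\min},J_{\max}].
\]

\step{Growing the Motion from Its Midpoint.} Let $r$ be a lift of $Q$ to the unit quaternions, so that $\dot r=\frac12r\Omega$. For $0\le t\le\frac12$ define $q_0,q,w,v$ by
\[
(q_0,q)=\bar r(\tfrac12-t)\,r(\tfrac12+t),\qquad \Omega(\tfrac12\pm t)=w\pm v .
\]
Euler's equations read $\dot\Omega_i=\kappa_i\Omega_j\Omega_l$, where $\kappa_i=(J_j-J_l)/J_i\in[-1,1]$. Therefore
\begin{equation}\label{eq:full}
\begin{aligned}
\dot w_i&=\kappa_i(w_jv_l+w_lv_j),&\qquad \dot q_0&=-q\cdot w,\\
\dot v_i&=\kappa_i(w_jw_l+v_jv_l),& \dot q&=q_0w+q\times v,
\end{aligned}
\end{equation}
with $w=\Omega(\frac12)$, $v=q=0$ and $q_0=1$ at $t=0$.

We have $q_0>0$ on $[0,\frac12)$. This is the familiar fact that a geodesic does not minimize beyond a half-turn (compare \cite{PS}). Indeed, suppose $q_0(t)=0$ with $t<\frac12$. The arcs
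\[
\bar r(\tfrac12-t)\,r(\tfrac12-t+\sigma),\qquad \bar r(\tfrac12+t)\,r(\tfrac12+t-\sigma),\qquad 0\le\sigma\le2t,
\]
both start at $1$, and end at $(0,q)$ and $(0,-q)$ respectively. They project to two distinct geodesics of $\SO$ with the same endpoints and the same length. The first is a translate of a proper subarc of $Q$. Such a subarc is the unique minimizing geodesic between its endpoints, which is a contradiction.

\step{A Reduced System.} We next show that there are scalar functions $\delta,\beta\ge0$ on $[0,\frac12)$ such that
\begin{equation}\label{eq:ansatz}
v_i=\delta\kappa_iw_jw_l,\qquad q_i=g_iw_i,\qquad\text{where}\quad g_i=\alpha+\beta J_i,\quad\alpha=\delta q_0 .
\end{equation}
The first relation says that $w-v$ and $w+v$ are joined by one step of the implicit midpoint rule, which is known to conserve both integrals of Euler's equations \cite{AKW}. Put
\[
y_i=\kappa_j\kappa_lw_i^2,\qquad Y=\sum_iy_i,\qquad W=\frac{2}{J_1J_2J_3}\sum_i\lambda_iJ_iw_i^2\ge0 .
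\]
For the moment, let $(w,\delta,q_0,\beta)$ denote the solution of the autonomous system
\begin{equation}\label{eq:red}
\begin{aligned}
\dot w_i&=\delta w_i(y_j+y_l),&\qquad \dot q_0&=-\alpha|w|^2-\beta\,w\cdot Jw,\\
\dot\delta&=1-\delta^2Y,& \dot\beta&=\delta\bigl(\beta|w|^2+\alpha W\bigr),
\end{aligned}
\end{equation}
with initial value $(\Omega(\frac12),0,1,0)$, and define $v$ and $q$ by \eqref{eq:ansatz}. We check that these functions solve \eqref{eq:full}. The equations for $w$ and $q_0$ follow by substitution. For $v$ we have
\[
\dot v_i=\kappa_iw_jw_l\bigl(\dot\delta+\delta^2(Y+y_i)\bigr)=\kappa_iw_jw_l(1+\delta^2y_i)=\kappa_i(w_jw_l+v_jv_l).
\]
For $q$, the formula $\dot\alpha=q_0-\delta\alpha(Y+|w|^2)-\delta\beta\,w\cdot Jw$ gives
\[
\dot q_i=w_i\Bigl[q_0+\delta\alpha\bigl(J_iW-|w|^2-y_i\bigr)+\delta\beta\bigl(J_i|w|^2-w\cdot Jw+J_i(y_j+y_l)\bigr)\Bigr].
\]
The identities
\[
1+\kappa_j\kappa_l=\frac{2\lambda_iJ_i}{J_jJ_l},\qquad 1+\kappa_l=\frac{2\lambda_j}{J_l},\qquad 1-\kappa_j=\frac{2\lambda_l}{J_j}
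\]
show that the coefficient of $\delta\alpha$ is $\kappa_lw_j^2-\kappa_jw_l^2$. The coefficient of $\delta\beta$ is
\[
J_l\kappa_lw_j^2-J_j\kappa_jw_l^2+(J_j-J_l)(\kappa_lw_j^2+\kappa_jw_l^2)=J_j\kappa_lw_j^2-J_l\kappa_jw_l^2 .
\]
Hence
\[
\dot q_i=q_0w_i+\delta w_i(g_j\kappa_lw_j^2-g_l\kappa_jw_l^2)=q_0w_i+q_jv_l-q_lv_j,
\]
as required. By uniqueness, the two definitions of $w,v,q_0,q$ agree on $[0,\frac12)$ for as long as the solution of \eqref{eq:red} exists.

On that interval $\delta\ge0$, since $\dot\delta=1$ wherever $\delta=0$. Thus $\alpha\ge0$. The equation for $\beta$ is linear with the nonnegative source $\delta\alpha W$, so $\beta\ge0$. It follows that $g_i\ge\alpha$ and $\alpha|w|\le|q|\le1$, and therefore
\[
\dot\delta\le1+\delta^2|w|^2\le1+q_0^{-2}.
\]
Now $w$ is bounded, and $q_0$ is bounded away from zero on compact subintervals of $[0,\frac12)$. So $\delta$ cannot blow up before $t=\frac12$, and by its linear equation neither can $\beta$. This establishes \eqref{eq:ansatz} on all of $[0,\frac12)$.

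\step{A Monotone Quantity.} Let $B=J^2-DJ$ and $f=q\cdot Bq$. By \eqref{eq:full},
\[
\tfrac12\dot f=q_0\,Bq\cdot w+(Bq\times q)\cdot v .
\]
The definition of $D$ says that $\Omega\cdot B\Omega=0$ along $Q$. Applying this to $w\pm v$ gives $w\cdot Bw=-v\cdot Bv$. Put $\gamma=\alpha+\beta D\ge0$ and $u_i=\kappa_iw_jw_l$, so that $g_i=\gamma+\beta(J_i-D)$ and $v=\delta u$. Then
\[
q_0\,Bq\cdot w=q_0\gamma\,w\cdot Bw+q_0\beta\sum_iJ_i(J_i-D)^2w_i^2\ge-\delta\alpha\gamma\sum_iJ_i(J_i-D)u_i^2 .
\]
Moreover,
\[
(Bq\times q)_i=(J_j-J_l)(J_j+J_l-D)q_jq_l=J_iu_i(J_j+J_l-D)g_jg_l .
\]
By \eqref{eq:tri} we have $J_j+J_l\ge J_{\max}\ge D$, and so
\[
g_jg_l\ge\alpha^2+\alpha\beta(J_j+J_l)\ge\alpha\gamma .
\]
Adding the two contributions, we find
\[
\tfrac12\dot f\ge\delta\alpha\gamma\sum_iJ_i(J_j+J_l-J_i)u_i^2\ge0 .
\]
Since $f(0)=0$, continuity gives $f(\frac12)\ge0$. As $q(\frac12)=\pm\sin(\Theta/2)a$, this means that $D\,a\cdot Ja\le|Ja|^2$. Together with \eqref{eq:energy}, it proves the following theorem.

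\begin{thm}\label{thm:arc}
Under \eqref{eq:tri}, every shortest free motion from $I$ to $R_*$, parametrized on $[0,1]$, satisfies
\[
\frac{|M|^2}{M\cdot\Omega}\le\frac{|Ja|^2}{a\cdot Ja}\qquad\text{and}\qquad|M|\le\Theta|Ja| .
\]
\end{thm}

\subsection{Bounds on the Optimal Cost}

Lemma \ref{lem:basic} turns Theorems \ref{thm:chord} and \ref{thm:arc} into lower and upper bounds on $V_p$. Before stating them, we show that they are sharp. If $J=I$, every path from $I$ to $R_*$ has $L\ge\Theta$, so the upper bound is attained.

For the lower bound, fix $\Theta$ and take the slender body $J=\operatorname{diag}(\epsilon^2,1,1)$. For $\psi\in[0,2\pi]$ put
\[
\Pi=(\epsilon^2\psi,\epsilon,0),\qquad Q(t)=\exp(t\hat\Pi)\exp\bigl(t(1-\epsilon^2)\psi\,\hat e_1\bigr).
\]
The body velocity is $\Omega=Q^T\Pi+(1-\epsilon^2)\psi e_1$, so $J\Omega=Q^T\Pi$ and $Q$ is a free motion. The quaternion $(q_0,q)$ of $Q(1)$ satisfies
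\[
q_0\to\cos\frac\psi2,\qquad q_2^2+q_3^2=\frac{\epsilon^2\sin^2(|\Pi|/2)}{|\Pi|^2}\sim\frac{\epsilon^2}4
\]
as $\epsilon\to0$, uniformly in $\psi$. For small $\epsilon$, the intermediate value theorem provides a $\psi$ with $q_0=\cos(\Theta/2)$. Take $a=q/\sin(\Theta/2)$, so that $Q(1)=R_*$. We have $2|Jq|\sim\epsilon\sim|\Pi|$ and $q\cdot Jq=O(\epsilon^2)$. Since $2c_p|Jq|\le V_p\le c_p|\Pi|$, it follows that along this family
\begin{equation}\label{eq:needle}
\frac{V_p}{2c_p\sin(\Theta/2)|Ja|}\to1,\qquad\frac{|a\times Ja|}{|Ja|}\to1 .
\end{equation}
We have now proved our main theorem.

\begin{thm}\label{thm:main}
Under \eqref{eq:tri}, the value of Problem \ref{prb:cont} satisfies
\[
2\sin(\Theta/2)\,|Ja|\le V_p/c_p\le\Theta\,|Ja| .
\]
For each $\Theta\in(0,\pi]$ and $p\in[1,\infty]$, both constants are best possible, even among bodies with $\Lambda>0$. In particular, \eqref{eq:main} holds, and
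\begin{equation}\label{eq:time}
8\sin(\Theta/2)\,|Ja|\le\bar\tau\,(T^*)^2\le4\Theta\,|Ja| .
\end{equation}
\end{thm}

\begin{rem}
The lower bound fails for general positive definite $J$. Take $J=\operatorname{diag}(1,1,C)$ and $a=e_3$. Then $R_*$ is a product of two half-turns about principal axes of moment $1$. Hence $V_p$ stays bounded as $|Ja|=C\to\infty$.
\end{rem}

\section{Eigenaxis Maneuvers}\label{sec:eig}

\subsection{The Worst-Case Loss}

An \emph{eigenaxis maneuver} has the form $R(t)=\exp(\Theta s(t)\hat a)$, where $s$ is a pacing. With $\omega=\Theta\dot s$, its torque is $\dot\omega Ja+\omega^2a\times Ja$, so
\begin{equation}\label{eq:eig}
|\tau|^2=|Ja|^2\dot\omega^2+|a\times Ja|^2\omega^4 .
\end{equation}
Let $E_p$ be the infimum of $\|\tau\|_p$ over these maneuvers. Replacing $\Theta$ by $\Theta+2\pi n$, $n\in\mathbb Z$, cannot lower it. Comparing \eqref{eq:eig} with Lemma \ref{lem:basic}(b), and using Theorems \ref{thm:arc} and \ref{thm:main}, gives the following.

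\begin{cor}
Assume \eqref{eq:tri}, and let $Q$ be a shortest free motion. For every pacing $s$, the maneuver $Q\circ s$ needs no more torque, at almost every instant, than the eigenaxis maneuver with the same pacing. Its cost $\|\tau\|_p$, minimized over $s$, is at most $\frac{\Theta}{2\sin(\Theta/2)}V_p\le\frac\pi2V_p$.
\end{cor}

Now define
\[
\eta_p(\Theta)=\inf\Bigl\{\bigl\|(\dot\omega^2+\omega^4)^{1/2}\bigr\|_p:\ \omega(0)=\omega(1)=0,\ \int_0^1\omega\,dt=\Theta\Bigr\}.
\]
This is the cost of moving a unit mass from rest to rest along an arc of angle $\Theta$ on the unit circle, centripetal force included. By \eqref{eq:eig},
\[
|a\times Ja|\,\eta_p(\Theta)\le E_p\le|Ja|\,\eta_p(\Theta).
\]
The right inequality and Theorem \ref{thm:main} bound $E_p/V_p$ from above. The left inequality and \eqref{eq:needle} show that this bound is approached. Finally, both $\eta_p(\Theta)/\Theta=\inf_s\|(\ddot s^2+\Theta^2\dot s^4)^{1/2}\|_p$ and $\Theta/\sin(\Theta/2)$ are nondecreasing in $\Theta$. This proves the next theorem.

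\begin{thm}\label{thm:loss}
For $0<\Theta\le\pi$ and $1\le p\le\infty$, the supremum of $E_p/V_p$ over all axes and all inertia tensors satisfying \eqref{eq:tri} equals
\[
\rho_p(\Theta)=\frac{\eta_p(\Theta)}{2c_p\sin(\Theta/2)} .
\]
It is largest at $\Theta=\pi$.
\end{thm}

Thus the worst case for a rigid body is exactly the loss of a point mass that follows a circular arc instead of its chord. By \eqref{eq:scale}, the worst ratio of efforts is $\rho_2(\pi)^2=\eta_2(\pi)^2/48$, and the worst ratio of times is $\rho_\infty(\pi)^{1/2}=(\eta_\infty(\pi)/8)^{1/2}$.

\begin{cor}
Let $\varpi=2\int_0^1(1-x^4)^{-1/2}dx$. Then
\[
5.95<\rho_2(\pi)^2<5.99,\qquad \rho_\infty(\pi)^{1/2}=\frac{\varpi+\pi/2}{\sqrt8}=1.482\ldots
\]
\end{cor}

\begin{proof}
By scaling, $\eta_\infty(\pi)^{1/2}$ is the least time needed to cover the angle $\pi$ from rest to rest with $\dot\omega^2+\omega^4\le1$. For a duration of at least $\varpi$, the pointwise largest admissible $\omega$ accelerates maximally to $1$, stays there, and brakes maximally. Each of the two ramps lasts $\varpi/2$ and covers the angle $\int_0^1x(1-x^4)^{-1/2}dx=\pi/4$. The least time is therefore $\varpi+\pi/2$.

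For $p=2$, take $\omega=\pi(\frac{48}5u-18u^2)$ with $u=t(1-t)$. Using $\int_0^1u^ndt=(n!)^2/(2n+1)!$, we obtain $\int\omega=\pi$ and
\[
\eta_2(\pi)^2<13.852\,\pi^2+1.547\,\pi^4<48\cdot5.99 .
\]
For a lower bound, let functions $\phi,z$ and a constant $\mu$ satisfy $4z^3=2\dot\phi+\mu$. Adding $\dot\omega^2\ge2\phi\dot\omega-\phi^2$ and $\omega^4\ge4z^3\omega-3z^4$ and integrating gives
\[
\eta_2(\pi)^2\ge\mu\pi-\int_0^1(\phi^2+3z^4)\,dt .
\]
With $x=2t-1$ and $G(x)=\int_0^x(1-y^2)^{3/2}dy$, choose
\[
z=4\sqrt{1-x^2},\qquad\mu=84\pi,\qquad\phi=64G(x)-21\pi x .
\]
Integration by parts gives $\int_0^1xG\,dx=\frac{5\pi}{64}$ and $\int_0^1G^2dx=\frac{9\pi^2}{256}-\frac{256}{1575}$. Hence
\[
\eta_2(\pi)^2\ge3\pi^2+\frac{2^{20}}{1575}-\frac{2048}5>48\cdot5.95 .\qedhere
\]
\end{proof}

\subsection{Rotations about Principal Axes}

We now ask when there is no loss. Since $\int\dot\omega^2\ge12\Theta^2$ and $\int\omega^4\ge\Theta^4$, equation \eqref{eq:eig} and Theorem \ref{thm:main} give
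\begin{equation}\label{eq:gap}
E_2^2\ge V_2^2+\Theta^4|a\times Ja|^2 .
\end{equation}
So an eigenaxis maneuver can minimize effort only if $a$ is a principal axis. In that case we choose the frame so that $a=e_3$, and then $E_p=c_pJ_3\Theta$.

\step{A Sufficient Condition.} Suppose that
\begin{equation}\label{eq:acute}
J_3^2\le J_1^2+J_2^2 .
\end{equation}
This is automatic unless $J_3$ is strictly the largest moment. Put
\[
\mu_1=\frac{J_3^2J_2^2}{J_1^2+J_2^2}\le J_2^2,\qquad\mu_2=\frac{J_3^2J_1^2}{J_1^2+J_2^2}\le J_1^2,
\]
so that $\mu_1+\mu_2=J_3^2$. Along any path,
\[
\mu_1|\dot Re_1|^2+\mu_2|\dot Re_2|^2=\mu_2\Omega_1^2+\mu_1\Omega_2^2+J_3^2\Omega_3^2\le|M|^2 .
\]
By the Cauchy--Schwarz inequality, $\mu_1|\dot Re_1|+\mu_2|\dot Re_2|\le J_3|M|$. On a path from $I$ to $R_*$, each of $Re_1$ and $Re_2$ travels at least the distance $\Theta$ on the unit sphere. Hence
\begin{equation}\label{eq:principal}
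L\ge J_3\Theta,
\end{equation}
and Lemma \ref{lem:basic}(a) gives $V_p=E_p$. For $J_1=J_2$, inequality \eqref{eq:principal} also follows from the cut locus found in \cite{PS}, applied to the metric $|J\Omega|^2$.

\step{A Wobbling Half-Turn.} Now drop \eqref{eq:acute} and let $\Theta=\pi$. For small $\epsilon>0$, the path
\[
P(\theta)=\exp(\epsilon\hat e_1)\exp(\theta\hat e_3)\exp(\psi\hat e_1),\qquad\psi=-\epsilon\cos\theta,\qquad0\le\theta\le\pi,
\]
joins $I$ to $\exp(\pi\hat e_3)$. With respect to $\theta$, its body velocity is $\Omega=(\epsilon\sin\theta,\sin\psi,\cos\psi)$. Writing $M=J\Omega$ and a prime for $d/d\theta$, we compute
\begin{align*}
|M|^2&=J_3^2+\epsilon^2\bigl(J_1^2\sin^2\theta+(J_2^2-J_3^2)\cos^2\theta\bigr)+O(\epsilon^4),\\
M'+\Omega\times M&=2\lambda_3\epsilon\,(\cos\theta,\sin\theta,0)+O(\epsilon^2).
\end{align*}
The momentum length $L$ and the unit vector $n=PM/|M|$ therefore satisfy
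\[
L^2=\pi^2J_3^2+\frac{\pi^2\epsilon^2}2(J_1^2+J_2^2-J_3^2)+O(\epsilon^4),\qquad|n'|=\frac{2\lambda_3\epsilon}{J_3}+O(\epsilon^2).
\]
Traverse $P$ so that the momentum length covered by time $t$ is $Ls(t)$, with $s=3t^2-2t^3$. Then the spatial momentum is $L\dot s\,n$ and $\dot\theta=L\dot s/|M|$, so
\[
|\tau|^2=L^2\ddot s^2+L^4\dot s^4|n'|^2/|M|^2 .
\]
Since $\int\dot s^4=72/35$ and $E_2^2=12\pi^2J_3^2$, we obtain
\[
\|\tau\|_2^2=E_2^2+6\pi^2\epsilon^2\Bigl(J_1^2+J_2^2-J_3^2+\frac{12\pi^2}{35}(2\lambda_3)^2\Bigr)+O(\epsilon^3).
\]
If the bracket is negative, this maneuver is cheaper than every eigenaxis maneuver for small $\epsilon$. We collect the three conclusions.

\begin{thm}\label{thm:axes}
Assume \eqref{eq:tri} and $0<\Theta\le\pi$.
\begin{enumerate}
\item If $a$ is not a principal axis, then $V_2<E_2$, with the gap \eqref{eq:gap}.
\item If $a=e_3$ and \eqref{eq:acute} holds, then $V_p=E_p=c_pJ_3\Theta$ for every $p$. This covers the minor and the intermediate axis of every body.
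\item If $a=e_3$, $\Theta=\pi$ and
\[
J_3^2-J_1^2-J_2^2>\frac{12\pi^2}{35}(J_1+J_2-J_3)^2,
\]
then $V_2<E_2$. This covers every flat plate with normal $e_3$.
\end{enumerate}
\end{thm}

\begin{rem}
For $J_1=J_2$, the pure half-turn about the symmetry axis minimizes effort if $J_3/J_1\le\sqrt2$, and it does not if $1.6\le J_3/J_1\le2$. We do not determine the exact threshold for the major axis.
\end{rem}

\section{Discrete-Time Results}\label{sec:disc}

\subsection{Problem Formulation}

In vector notation, the rest-to-rest case of \cite[Problem 3.2]{BHLS} is as follows. We take its equations as given, and omit the torques $\tau_0$ and $\tau_N$, which do not enter them.

\begin{prb}\label{prb:disc}
Let $h>0$ and $N\ge3$. Minimize $\Jcal_d=\frac12\sum_{k=1}^{N-1}|\tau_k|^2$ subject to
\begin{enumerate}
\item the \emph{discrete dynamics}
\begin{align*}
R_{k+1}&=R_k\exp(h\hat\Omega_k),\qquad M_k=J\Omega_k,&&0\le k\le N-1,\\
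M_k&=\exp(-h\hat\Omega_k)(h\tau_k+M_{k-1}),&&1\le k\le N-1,
\end{align*}
\item and the \emph{boundary conditions} $R_0=I$, $R_N=R_*$, $\Omega_0=\Omega_{N-1}=0$.
\end{enumerate}
\end{prb}

\subsection{Lower Bounds and Global Minimizers}

Put $m_k=|M_k|$. The dynamics give $|m_k-m_{k-1}|\le h|\tau_k|$. The arcs $R_k\exp(t\hat\Omega_k)$, $0\le t\le h$, form a path from $I$ to $R_*$. Since $m_0=m_{N-1}=0$, its momentum length is
\[
L=h\sum_{k=0}^{N-1}m_k=h\sum_{k=1}^{N-1}\Bigl(\frac N2-k\Bigr)(m_k-m_{k-1}).
\]
With $K=N(N-1)(N-2)$, we have $\sum_{k=1}^{N-1}(\frac N2-k)^2=K/12$. The Cauchy--Schwarz inequality now gives $\Jcal_d\ge6L^2/(h^4K)$, and $L$ is bounded below by Theorem \ref{thm:chord} or by \eqref{eq:principal}.

If $a=e_3$, the sequence
\begin{equation}\label{eq:dmin}
\Omega_k=\frac{6\Theta\,k(N-1-k)}{hK}\,e_3,\qquad\tau_k=\frac{6J_3\Theta\,(N-2k)}{h^2K}\,e_3
\end{equation}
satisfies the constraints and has cost $6J_3^2\Theta^2/(h^4K)$. This proves the following.

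\begin{thm}
Under \eqref{eq:tri}, for every $h>0$, $N\ge3$ and $0<\Theta\le\pi$, each feasible sequence of Problem \ref{prb:disc} satisfies
\[
\Jcal_d\ge\frac{24\sin^2(\Theta/2)\,|Ja|^2}{h^4N(N-1)(N-2)} .
\]
If $a=e_3$ and \eqref{eq:acute} holds, then \eqref{eq:dmin} is a global minimizer.
\end{thm}

\section{Comparison with Numerical Results}\label{sec:num}

The bounds involve only $\Theta$ and $|Ja|$, so they give an immediate global check on a computed extremal. Lee, Leok and McClamroch \cite{LLM} computed minimum-time extremals for $J=\operatorname{diag}(0.04,0.19,0.17)$, $a=(1,1,1)/\sqrt3$ and $\bar\tau=0.1$, in SI units. The table compares their times with \eqref{eq:time}, rounded outward.
\begin{center}
\begin{tabular}{cccc}
$\Theta$ & lower bound & time in \cite{LLM} & upper bound\\ \hline
$2\pi/3$ & $3.21$ & $3.3855$ & $3.54$\\
$\pi$ & $3.45$ & $3.8184$ & $4.33$
\end{tabular}
\end{center}
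For these data, the reported times exceed the global minimum by at most $6\%$ and $11\%$ respectively.

At the angle $\Theta=\pi/3$ used in \cite{BHLS}, the two sides of \eqref{eq:main} differ by the factor $\pi^2/9<1.1$, for every axis and every body satisfying \eqref{eq:tri}. The matrix displayed in that example meets our hypothesis if it is read as $\Lambda$. Read as the tensor $J$ on $\mathbb R^3$, it violates the triangle inequalities.

\section{Conclusion}

For a rigid body whose moments satisfy the triangle inequalities, the optimal rest-to-rest cost lies between the costs of a chord and an arc of radius $|Ja|$, and both constants are sharp. A shortest free motion, suitably paced, costs no more than the upper bound. The lower bound gives the exact worst-case loss of the eigenaxis maneuver, and it persists in the discrete problem of \cite{BHLS} at every step size.

Two questions are left open. The first is the exact range of angles and inertias for which rotation about the major axis is optimal when \eqref{eq:acute} fails. The second is whether the upper bound, proved here in continuous time only, has an exact discrete counterpart.

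\end{document}
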